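# Separating Bins from Signs Gives a Short Analysis of Count Sketches for Multi-Join Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that process data streams often need the size of a join without being able to store the relations involved. Heddes, Nunes, Givargis, and Nicolau estimate this size for any acyclic multi-join query by convolving and cross-correlating Count sketches. Their main theorem says that, with $r$ relations and $m$ counters per relation, the estimate is unbiased and has variance at most $3^{r-1}/m$ times the product of the squared frequency norms. We give a simpler, self-contained proof under the same hypotheses. The factor $1/m$ follows from the fact that a forest with an edge has two leaves. The factor $3^{r-1}$ follows by removing one join at a time. The proof has no sum over pairs of tuples or pairs of bin vectors, and no enumeration of equality patterns.

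**Keywords:** Cardinality Estimation, Sketching, Limited Independence

## 1 Introduction

When data arrives faster than it can be stored, queries must be answered from small summaries. Join cardinalities are among the most useful quantities to recover in this way, since query optimizers rely on them to choose a join order.

The *AMS sketch* [2, 3] solves this problem for a single join. It was later improved in two directions. The *Count sketch* [6] touches only one counter per update, and the sketch of Dobra et al. [7] supports many joins. Heddes et al. [9] obtained both properties at once, and showed that their estimator has the same mean and variance bound as that of Dobra et al.

Their proof expands the second moment over two choices of tuples and two vectors of bins. It then sorts the terms into $3^{r-1}$ equality patterns. For each pattern it needs a joint collision probability, and a bound on a sum of products of $2r$ frequencies with interlocking indices.

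We show that this expansion can be avoided. The sign functions give the required bound however the collisions are correlated, so it suffices to study one choice of tuples at a time. The theorem then follows from two short lemmas, one about bins and one about signs. We keep its full generality: frequencies are arbitrary reals, $m$ is any positive integer, an attribute may take part in several joins, and the bin and sign functions are only 2-wise and 4-wise independent.

## 2 Background

This section describes the queries, the estimator, and earlier analyses. The notation, summarized in Table 1, mostly follows [9].

**Table 1. Notation**

| Symbol | Definition |
|---|---|
| $[n]=\{0,\dots,n-1\}$ | Attribute values |
| $\mathbb Z_m$ | Bins, added modulo $m$ |
| $R_0,\dots,R_{r-1}$ | Relations |
| $\Omega(R_k)$ | Joined attributes of $R_k$ |
| $E$ | Joins, each a pair $\{u,v\}$ of attributes |
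| $\Gamma(u)$ | Attributes joined with $u$ |
| $\Psi(u)$ | Component containing $u$ |
| $I_k=[n]^{\Omega(R_k)}$ | Possible tuples of $R_k$ |
| $\mathcal F_k\colon I_k\to\mathbb R$ | Tuple frequencies of $R_k$ |
| $\lVert\mathcal F_k\rVert_2^2$ | Sum of the squared frequencies over $I_k$ |

### 2.1 Multi-join queries

Each attribute belongs to exactly one relation and to at least one join. The *components* of a query are the connected components of the graph whose nodes are the attributes and whose edges are the joins. Every component thus has at least two attributes.

The query is *acyclic* if the multigraph with one node per relation and one edge per join is a forest. In that case each join links two different relations, and $|E|\le r-1$. We assume $E\neq\emptyset$, since otherwise the estimator below is exact.

An *assignment* $i\in I=I_0\times\cdots\times I_{r-1}$ selects one tuple per relation, and so gives a value $i_u$ to every attribute $u$. A function on $I_k$ is applied to $i$ through its $k$-th tuple. We call $i$ a *match* if $i_u=i_v$ for all $\{u,v\}\in E$. The cardinality of the query is

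$$
y=\sum_{i\text{ a match}}\mathcal F(i),\qquad\text{where}\quad \mathcal F(i)=\prod_{k=0}^{r-1}\mathcal F_k(i).
$$

### 2.2 Multi-join with Count sketches

**Definition 2.1 ($k$-wise independence).** A random function is $k$-wise independent if its values at any $k$ or fewer distinct arguments are independent and uniform.

The estimator of [9] draws a 4-wise independent sign function $s_e\colon[n]\to\{-1,+1\}$ for each join $e$, and a 2-wise independent bin function $h_q\colon[n]\to\mathbb Z_m$ for each component $q$. All these functions are mutually independent. A tuple of $R_k$ has sign and bin

$$
S_k(i)=\prod_{u\in\Omega(R_k)}\prod_{v\in\Gamma(u)}s_{\{u,v\}}(i_u),
\qquad
H_k(i)=\sum_{u\in\Omega(R_k)}h_{\Psi(u)}(i_u),
$$

and the sketch of $R_k$ consists of the counters

$$
c_{k,b}=\sum_{i\in I_k:\,H_k(i)=b}\mathcal F_k(i)S_k(i),\qquad b\in\mathbb Z_m. \tag{1}
$$

Let $J$ be the set of vectors $j$ with one entry $j_q\in\mathbb Z_m$ per component. The estimate is

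$$
X=\sum_{j\in J}\prod_{k=0}^{r-1}c_{k,G_k(j)},\qquad\text{where}\quad G_k(j)=\sum_{u\in\Omega(R_k)}j_{\Psi(u)}. \tag{2}
$$

### 2.3 Other related work

Besides [9], the closest work is the sequel by the same authors on tensor network contraction [10]. Its Lemma 6 gives the analogous bound for an estimator with a separate bin function for each join, through a reduction to the *Tensor sketch* [12, 13] and the variance bound of Avron et al. [4]. That estimator differs from (2) when an attribute is joined more than once. The sequel also shows that an exponential dependence on the number of joins is unavoidable for (2), and removes it with another estimator.

Several of our ingredients are standard. Splitting an estimate into the true value and a collision term is usual for Count and Tensor sketches; see Pham and Pagh [13]. Our computation for a single join is that of Alon et al. [2, 3]. Treating independent factors one at a time is the tensorization argument familiar from Bonami's lemma [11, Chapter 9] and from the generalized Khintchine inequality of Ahle and Knudsen [1]. The latter also yields the $3^k$ fourth-moment bound of Braverman et al. [5]. The incidence forest below is the graph used to define Berge-acyclicity [8], and our argument on it adapts the familiar proof that a forest carries no nonzero circulation.

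Our contribution is to control the bins by a uniqueness argument, and to carry the collisions through the induction as arbitrary random weights. The proof invokes none of the results just cited.

## 3 Method

We first rewrite the estimate so that bins and signs appear in separate factors. We then illustrate the bin argument on an example and state the results.

### 3.1 Key insight for separating bins from signs

Substituting (1) into (2) and grouping the signs by join gives

$$
X=\sum_{i\in I}\mathcal F(i)\,\sigma(i)\,N(i), \tag{3}
$$

where

$$
\sigma(i)=\prod_{e=\{u,v\}\in E}s_e(i_u)s_e(i_v),
\qquad
N(i)=\bigl|\{j\in J: G_k(j)=H_k(i)\text{ for all }k\}\bigr|.
$$

The factor $\sigma(i)$ depends only on the signs. The factor $N(i)$, the number of times that $i$ is counted, depends only on the bins.

We will see that a match is counted exactly once, and that any other assignment is counted with probability at most $1/m$. The joint distribution of the $N(i)$ is complicated, but the sign argument needs only their individual second moments.

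### 3.2 General formulation by example

For an assignment $i$ and a vector $j\in J$, define the *offset* of attribute $x$ as

$$
d_x=h_{\Psi(x)}(i_x)-j_{\Psi(x)}\in\mathbb Z_m. \tag{4}
$$

Then $j$ contributes to $N(i)$ exactly when the offsets in every relation sum to zero.

It helps to place the offsets on the edges of a graph. The *incidence forest* $T$ has a node for each relation and each component. It has an edge for each attribute, linking the relation of that attribute to its component. This multigraph is indeed a forest. Given a cycle in $T$, we could cross each component on it along a path of joins. The result would be a nonempty closed walk among the relations with no repeated join, contradicting acyclicity.

```
R0 --0-- (p) --1-- R1 --2-- (q) --4-- R3
          |
          3
          |
          R2
```

**Figure 1.** The incidence forest for the running example of [9]. The joins are $\{0,1\}$, $\{1,3\}$, and $\{2,4\}$. The components are $p=\{0,1,3\}$ and $q=\{2,4\}$.

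In Figure 1, the conditions on the offsets are $d_0=d_3=d_4=0$ and $d_1+d_2=0$. They force $j_p=h_p(i_0)$, and hence $d_1=h_p(i_1)-h_p(i_0)$ and $d_2=-d_1$. All the offsets are therefore known before $h_q$ is drawn. If $i_2\ne i_4$, then $i$ can be counted only when the uniform variable $h_q(i_2)-h_q(i_4)$ equals the known value $d_2-d_4$. This has probability $1/m$.

### 3.3 Analysis

The first lemma extends the example to every acyclic query. The second handles the signs.

**Lemma 3.1 (Bins).** *For every assignment $i$, we have $N(i)\in\{0,1\}$. If $i$ is a match, then $N(i)=1$. Otherwise, $\Pr[N(i)=1]\le 1/m$.*

**Lemma 3.2 (Signs).** *Let $(W(i))_{i\in I}$ be a real random vector, independent of the sign functions, with $\mathbb E[W(i)^2]\le\rho$ for all $i$. Then $Y=\sum_{i\in I}\mathcal F(i)\sigma(i)W(i)$ satisfies*

$$
\mathbb E[Y^2]\le 3^{|E|}\rho\prod_{k=0}^{r-1}\lVert\mathcal F_k\rVert_2^2 .
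$$

Together they give the main theorem of Heddes et al.

**Theorem 3.3 ([9, Theorem 3.1]).** *For every acyclic query, the estimate $X$ defined by (1) and (2) satisfies*

$$
\mathbb E[X]=y
\qquad\text{and}\qquad
\operatorname{Var}(X)\le\frac{3^{r-1}}{m}\prod_{k=0}^{r-1}\lVert\mathcal F_k\rVert_2^2 .
$$

*Proof.* Appendix A proves both lemmas and the theorem. ∎

## 4 Comparison with earlier proofs

Table 2 lists the steps of the original proof and what replaces them. Compared with the route through the Tensor sketch in [10], our proof imports no variance theorem and applies directly when several joins share a bin function.

**Table 2. Comparison of the proofs by step**

| Step | Proof in [9] | This proof |
|---|---|---|
| Expansion | Sum over $(i,i',j,j')$ | Sum over $i$ |
| Bins | Joint collisions of two assignments, by cases | One assignment, one uniqueness claim |
| Signs | $3^{r-1}$ equality patterns | Orthogonality for a single join |
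| Norm bound | Cauchy–Schwarz for $2r$ tensors in each pattern | Cauchy–Schwarz for two vectors |

The steps removed are also those that take the most work to justify in full. The norm bound for a general pattern is asserted in one sentence in [9]. The collision step there states that $j_q=j'_q$ whenever a join in component $q$ has $i_u=i'_v\ne i_v=i'_u$, and this can fail.

For an example, take three relations with attribute sets $\{0\}$, $\{1,2\}$, $\{3\}$ and joins $\{0,1\}$, $\{2,3\}$. Suppose that both bin functions send $0$ to $0$ and $1$ to $1$. Then $i=(0,1,0,1)$ is counted at $j=(0,1)$, while $i'=(1,0,1,0)$ is counted at $j'=(1,0)$. The bound of $1/m$ that [9] draws from this step is nevertheless correct, by Lemma 3.1.

## 5 Conclusion

The guarantee for the multi-join Count sketch rests on two separate facts. On an acyclic query, the bins count every match once and admit any other assignment with probability at most $1/m$. The signs then cost a factor of at most three per join, whatever the dependence among the admitted assignments. Taking $W\equiv1$ in Lemma 3.2 and averaging $m$ independent copies also gives the variance bound for the sketch of Dobra et al., in the form stated in [9].

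## A Mean and variance

**Proof of Lemma 3.1.** Fix $i$, a component $q$, and all bin functions except $h_q$. Call a pair $(h_q,j)$ a *solution* if its offsets (4) sum to zero in every relation. We claim that all solutions have the same offsets.

Let $(h_q,j)$ and $(h'_q,j')$ be solutions with offsets $d$ and $d'$. Mark each edge $x$ of $T$ for which $d_x\ne d'_x$.

- No relation meets exactly one marked edge, because $d-d'$ sums to zero over its attributes.
- No component $p\ne q$ meets exactly one marked edge, because it has at least two attributes and $d-d'$ equals $j'_p-j_p$ on all of them.

The marked edges therefore form a forest whose only possible leaf is $q$. A forest with an edge has at least two leaves, so no edge is marked. This proves the claim.

Given $h_q$, the offsets determine $j$, so $N(i)\le1$. If $i$ is a match, then $i_x$ is constant on each component. We can then set $j_{\Psi(x)}=h_{\Psi(x)}(i_x)$ for all $x$, which makes every offset zero, so $N(i)=1$.

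If $i$ is not a match, choose a join $\{u,v\}$ with $i_u\ne i_v$ and take $q=\Psi(u)$ above. Condition on the other bin functions. If there is no solution, then $N(i)=0$. Otherwise let $d$ be the common offsets of all solutions. The event $N(i)=1$ implies

$$
h_q(i_u)-h_q(i_v)=d_u-d_v .
$$

The right side is fixed, and the left side is uniform on $\mathbb Z_m$ by 2-wise independence. Hence $\Pr[N(i)=1]\le1/m$. ∎

**Proof of Lemma 3.2.** We use induction on $|E|$. For the induction, we also allow attributes that belong to no join, provided that each takes at most one value among the tuples of nonzero frequency. If $E=\emptyset$, every $\mathcal F_k$ then has at most one nonzero entry. So $Y$ has at most one nonzero term, and the bound follows.

Otherwise choose a join $e=\{u,v\}$, and number the relations so that $u$ is in $R_0$ and $v$ is in $R_1$. For $a,b\in[n]$, put

$$
\mathcal F_0^a(i)=\mathcal F_0(i)\mathbf 1(i_u=a),\qquad
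\mathcal F_1^b(i)=\mathcal F_1(i)\mathbf 1(i_v=b),
$$

and let $\alpha_a$ and $\beta_b$ be their norms. Define $Y_{ab}$ in the same way as $Y$, with the join $e$ removed and with $\mathcal F_0^a,\mathcal F_1^b$ in place of $\mathcal F_0,\mathcal F_1$. Since $u$ and $v$ now take at most one value each, the induction hypothesis gives

$$
\mathbb E[Y_{ab}^2]\le C\alpha_a^2\beta_b^2,
\qquad\text{where}\quad
C=3^{|E|-1}\rho\prod_{k\ge2}\lVert\mathcal F_k\rVert_2^2 .
$$

Grouping the terms of $Y$ by $(i_u,i_v)$, we get

$$
Y=\sum_a Y_{aa}+\sum_{a<b}s_e(a)s_e(b)\,(Y_{ab}+Y_{ba}).
$$

By 4-wise independence, the constant $1$ and the products $s_e(a)s_e(b)$ with $a<b$ are orthonormal. Moreover, $s_e$ is independent of the family $(Y_{ab})$. Therefore

$$
\begin{aligned}
\mathbb E[Y^2]
&=\mathbb E\Bigl[\Bigl(\sum_aY_{aa}\Bigr)^2\Bigr]+\sum_{a<b}\mathbb E\bigl[(Y_{ab}+Y_{ba})^2\bigr]\\
&\le C\Bigl(\sum_a\alpha_a\beta_a\Bigr)^2+2C\sum_{a\ne b}\alpha_a^2\beta_b^2\\
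&\le 3C\sum_a\alpha_a^2\sum_b\beta_b^2
\;=\;3C\,\lVert\mathcal F_0\rVert_2^2\,\lVert\mathcal F_1\rVert_2^2 .
\end{aligned}
$$

The first inequality uses the triangle inequality in $L^2$ and $(x+z)^2\le2x^2+2z^2$. The second uses Cauchy–Schwarz. ∎

**Proof of Theorem 3.3.** Let $W(i)=0$ if $i$ is a match, and $W(i)=N(i)$ otherwise. The vector $W$ depends only on the bin functions, and $\mathbb E[W(i)^2]\le1/m$ by Lemma 3.1. Every match has $\sigma(i)=N(i)=1$, so (3) becomes

$$
X-y=\sum_{i\in I}\mathcal F(i)\sigma(i)W(i).
$$

If $i$ is not a match, one of the independent factors $s_e(i_u)s_e(i_v)$ of $\sigma(i)$ has $i_u\ne i_v$, and so $\mathbb E[\sigma(i)]=0$. Thus every term has mean zero, and $\mathbb E[X]=y$. Lemma 3.2 with $\rho=1/m$ and $|E|\le r-1$ now gives the stated bound on $\operatorname{Var}(X)=\mathbb E[(X-y)^2]$. ∎
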